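# Saturation of Incremental Neural Networks with Random Hidden Units in $L^2(R^d)$ and the Newton Distance of the Activation Function

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast incremental networks with independent, identically distributed hidden units can converge in $L^2(R^d)$. Radial basis function (RBF) units and translation and dilation invariant (TDI) units are treated, with a Schwartz activation function $g$. The sampling law is assumed regular: it has a positive continuous density, the centers obey a density bound that is uniform in the widths, and, for TDI units, narrow units are not too rare. Let $\delta$ be the Newton distance of the set of indices of the non-zero moments of $g$. If $\delta<\infty$, the errors $e_n$ satisfy $\sum n^{2\delta}E\|e_n\|^2=\infty$ for every regular law and every non-zero target. Conversely, suppose that $\hat g$ does not vanish identically on any coordinate axis, as is the case when $g$ is radial or $\int g\ne0$. Then for each $\alpha<\frac12+\delta$ we construct a regular law with root mean square error $O(n^{-\alpha})$ for all Schwartz targets. The best exponent over regular laws is therefore $\frac12+\delta$. It is $\frac12$ for the Gaussian and $\frac12+\frac2d$ for the Mexican hat.

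**Keywords** incremental feedforward neural networks; RBF neural networks; TDI neural networks; random hidden units; saturation; Newton polyhedron.

**MR(2000) Subject Classification** 41A40; 41A25; 41A30; 92B20

## 1. Introduction

Density theorems are known for the main types of three-layered neural networks [1–3]. For a specific method of building a network, the next question is that of saturation: is there a rate of convergence that no non-zero target can exceed, and which property of the activation function decides it?

We study this question for networks of the form

$$f_n=\sum_{i=1}^n\beta_i g_{\theta_i},\qquad g_\theta(x)=v(b)^{-1/2}g\Big(\frac{x-a}{b}\Big),\quad \theta=(a,b)\in R^d\times\mathcal B. \tag{1}$$

Here $\|g\|=1$ in $L^2(R^d)$, vectors are multiplied and divided coordinatewise, and $v(b)=|b_1\cdots b_d|$. For TDI units, $\mathcal B=(R\setminus\{0\})^d$. For RBF units, $g$ is radial and $\mathcal B=\{(t,\dots,t):t>0\}$. The incremental method draws $\theta_1,\theta_2,\dots$ independently from a law $\mu$ and fits only the newest weight. The errors $e_n=f-f_n$ then satisfy

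$$e_0=f,\qquad e_n=e_{n-1}-\langle e_{n-1},g_{\theta_n}\rangle g_{\theta_n}. \tag{2}$$

Huang, Chen and Siew [4] studied the convergence of this method on compact sets. Long, Li and Nan [5] considered RBF and TDI units in $L^2(R^d)$, with any non-zero square integrable activation function. Neither paper gives a rate. Griebel and Oswald [6] obtained a mean squared error $O(1/n)$ on a smoothness class, for a relaxed method that rescales the old weights.

The closest work is that of Berthier, Bach and Gaillard [7] on noiseless stochastic gradient descent, continued in [8]. Let $M$ be the covariance operator of the units. The upper bound $E\|e_n\|^2=O(n^{-q})$ of [7] requires a uniform regularity of the units. This implies $\operatorname{tr}M^{1-q}<\infty$, and so $q<1$ in infinite dimension. The lower bound of [7] applies when the target, or a positive proportion of the units, lies outside the range of $M^{q/2}$. Both bounds concern a given law. They do not say what can be gained by choosing the law.

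We optimize over all regular laws (Definition 2.1), for Schwartz activation functions. We show that the exponent of the root mean square error cannot exceed $\frac12+\delta$ for any non-zero target. Here $\delta$ is the Newton distance of the Taylor series of $\hat g$ at the origin, a quantity familiar from oscillatory integrals [9]. When $\hat g$ does not vanish identically on any coordinate axis, we construct laws that come arbitrarily close to this exponent. Thus, among regular laws, the Monte Carlo exponent $\frac12$ cannot be exceeded when $\int g\neq0$. Under the axis condition it can be exceeded when $\int g=0$, and this lies outside the range of the upper bound in [7].

Section 2 contains the definitions and the lemmas. The two theorems are stated and proved in Section 3, and Section 4 summarizes them.

## 2. Definitions and lemmas

Throughout, $g$ is a real function in the Schwartz space $\mathcal S$, $\|g\|=1$, and $\hat u(\xi)=\int u(x)e^{-2\pi ix\cdot\xi}\mathrm dx$. For RBF units we identify $b$ with $t$ and take densities with respect to $\mathrm da\,\mathrm dt$. Positive constants $c,C$ may change from line to line.

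**Definition 2.1** *A law $\mu$ on $R^d\times\mathcal B$ is regular if it has a continuous, strictly positive density $p$, and there are a closed ball $Q$ and a constant $K\ge1$ such that:*

*(A) $p(a,b)\le K\int_Qp(a',b)\,\mathrm da'$ for all $a,b$;*

*(B) (required for TDI units only) $\mu\{a\in Q,\ t^K\le|b_i|\le t\text{ for all }i\}\ge t^K$ for arbitrarily small values of $t>0$.*

Condition (A) holds whenever the center is independent of the widths and has a bounded density. In that case (B) holds if the density of $b$ is bounded below near $0$ by a multiple of a power of $v(b)$. The law may depend on $g$ and on the target.

**Definition 2.2** *Let $\mathcal N$ be the set of multi-indices $\beta$ with $\int x^\beta g\,\mathrm dx\ne0$. The Newton distance of $g$ is*

$$\delta=\inf\{\max_i y_i:\ y\in\operatorname{conv}\mathcal N\},$$

*with $\delta=\infty$ if $\mathcal N$ is empty.*

**Lemma 2.3** *Suppose that $\mathcal N\neq\emptyset$, and let $\mathcal N_0$ be its finite set of coordinatewise minimal elements.*

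*(i) $\delta=\max_w\min_{\beta\in\mathcal N}w\cdot\beta$, where $w_i\ge0$ and $\sum w_i=1$.*

*(ii) If $0<|b_i|\le1$ for all $i$, then $\max_{\beta\in\mathcal N_0}|b^\beta|\ge v(b)^\delta$.*

*(iii) If $g$ is radial and $m$ is the least degree of a non-zero moment, then $\delta=m/d$, and $w=(1/d,\dots,1/d)$ is optimal in (i).*

**Proof** We may replace $\mathcal N$ by $\mathcal N_0$ in the definition of $\delta$, and (i) is then the minimax theorem. For an optimal $y\in\operatorname{conv}\mathcal N_0$ we have $\max|b^\beta|\ge\prod|b_i|^{y_i}\ge v(b)^\delta$, which gives (ii). In (iii) the first Taylor term of $\hat g$ is a multiple of $|\xi|^m$. So $\mathcal N$ contains $m$ times each coordinate vector, and nothing of lower degree. □

### Lemmas for the lower bound

Let $\mu$ be regular, $\delta<\infty$ and $q=1+2\delta$. Put $P_\theta u=\langle u,g_\theta\rangle g_\theta$, $M=\int P_\theta\,\mathrm d\mu$ and $\Pi_n=(I-P_{\theta_n})\cdots(I-P_{\theta_1})$. Define

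$$\|u\|_*^2=\sum_{n\ge0}(n+1)^{q-1}E\|\Pi_nu\|^2,\qquad \ell(\theta)=\sup\{\langle g_\theta,\psi\rangle^2:\langle M\psi,\psi\rangle\le1\}.$$

Let $\mathcal U$ be the linear space of $u\in L^2(R^d)$ with $\|u\|_*<\infty$. Our aim is to show that $\mathcal U=\{0\}$. The first lemma is an integrated form of the observation in [7] that irregular units limit the rate.

**Lemma 2.4** *If $u\in\mathcal U$, then $g_\theta\in\mathcal U$ for almost every $\theta$ with $\langle u,g_\theta\rangle\ne0$, and $\int\langle u,g_\theta\rangle^2\ell(\theta)^q\,\mathrm d\mu<\infty$.*

**Proof** Conditioning on the first unit gives $\int\|u-P_\theta u\|_*^2\,\mathrm d\mu\le\|u\|_*^2$. Hence

$$\int\langle u,g_\theta\rangle^2\|g_\theta\|_*^2\,\mathrm d\mu\le4\|u\|_*^2.$$

We have $E\Pi_n=(I-M)^n$ and $0\le M\le I$. Also $\sum(n+1)^{q-1}(1-\lambda)^{2n}\ge c\lambda^{-q}$ on $[0,1]$. Jensen's inequality, first for the expectation and then for the spectral measure of $g_\theta$, gives

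$$\|g_\theta\|_*^2\ge c\langle M^{-1}g_\theta,g_\theta\rangle^q\ge c\,\ell(\theta)^q.$$

The two displays prove the lemma. □

Let $G=|\hat g|^2$, $\bar b=\max|b_i|$ and $\nu(\mathrm db)=\mu(Q\times\mathrm db)$. For $\Omega\subset\mathcal B$ put

$$m(\xi)=\int v(b)G(b\xi)\,\nu(\mathrm db),\qquad \mathcal I(\Omega)=\int_\Omega\int_{R^d}\frac{v(b)^2G(b\xi)}{m(\xi)}\,\mathrm d\xi\,\nu(\mathrm db).$$

For almost every $\xi$ some $G(b\xi)$ is non-zero. Therefore $m>0$ almost everywhere, and the units span a dense subspace.

**Lemma 2.5** *Suppose that $\mathcal U\ne\{0\}$, and let $L\ge1$. Then $\mathcal I(\Omega)<\infty$, where $\Omega=\{t\le L\}$ for RBF units, and $\Omega=\{\bar b\le\epsilon,\ \min|b_i|\ge\bar b^L\}$ with some $\epsilon>0$ for TDI units.*

**Proof** The set $O$ of $\theta$ for which $g_\theta$ is not orthogonal to $\mathcal U$ is open and non-empty. It is a countable union of sets $\{\langle u,g_\theta\rangle\neq0\}$ with $u\in\mathcal U$. By Lemma 2.4, $g_\theta\in\mathcal U$ for almost every $\theta\in O$. So $g_\theta\in\overline{\mathcal U}$ on the closure of $O$, and $O$ is closed. Thus $O$ contains $R^d\times\{b^0\}$ for some $b^0$. For RBF units, $O$ is the whole parameter space.

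Fix an integer $k\ge Ld\delta$ that is at least the degree of each element of $\mathcal N_0$. At any point $x_0$, the $k$-jets of the units belonging to $\mathcal U$ span all $k$-jets. Otherwise a non-zero differential operator with constant coefficients would annihilate $g_\theta$ at $x_0$ for all $\theta\in O$. It would then annihilate $g_{(0,b^0)}$ everywhere, which the Fourier transform shows to be impossible.

By compactness, there are finitely many $u_i\in\mathcal U\cap\mathcal S$ whose $k$-jets span at every point of $Q$. Put $\tau(\theta)=\sum_i\langle u_i,g_\theta\rangle^2$. Taylor's formula gives

$$\langle u_i,g_\theta\rangle=v(b)^{1/2}\Big(\sum_{|\beta|\le k}\frac{\partial^\beta u_i(a)}{\beta!}\,b^\beta\int x^\beta g\,\mathrm dx+O(\bar b^{k+1})\Big).$$

By Lemma 2.3(ii), $\tau^{1/2}\ge v^{1/2}(cv^\delta-C\bar b^{k+1})$ for $a\in Q$ and $\bar b\le1$. If $\min|b_i|\ge\bar b^L$, then $v^\delta\ge\bar b^k$, so $\tau\ge cv^q$ for $\bar b\le\epsilon$. For RBF units, the set $Q\times\{\epsilon\le t\le L\}$ is compact and lies in $O$. Adding finitely many $u_i\in\mathcal U$ makes $\tau$ positive there.

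In both cases $\tau\ge cv^q$ on $Q\times\Omega$. Lemma 2.4 and Hölder's inequality yield

$$\int_{Q\times\Omega}v(b)\ell(\theta)\,\mathrm d\mu<\infty. \tag{3}$$

By (A) and Plancherel's theorem, $\langle M\psi,\psi\rangle\le K\int m|\hat\psi|^2$. Take $\hat\psi=\hat g_\theta/(m+\lambda)$, normalize, and let $\lambda\downarrow0$. This gives $\ell(\theta)\ge K^{-1}\int v(b)G(b\xi)/m(\xi)\,\mathrm d\xi$. Substitution in (3) finishes the proof. □

**Lemma 2.6** *There is $L\ge1$ such that the sets $\Omega$ in Lemma 2.5 satisfy $\mathcal I(\Omega)=\infty$, whatever the value of $\epsilon>0$.*

**Proof** We first treat TDI units. For $j\in\mathbb Z^d$ let $B_j=\{2^{-j_i-1}<|b_i|\le2^{-j_i}\text{ for all }i\}$ and $\nu_j=\nu(B_j)$. By (B), there are arbitrarily large real $n$ and indices $j^0$ with $n-1\le j^0_i\le Kn$ and $\nu_{j^0}\ge2^{-2Kn}$.

Define the subadditive function $\varrho(k)=\frac12|k^+|_1+4K|k^-|_1$, where $k^\pm$ are the positive and negative parts of $k$. Let $j$ maximize $\nu_j2^{-\varrho(j-j^0)}$. Since $\nu_j\le1$, we have $\varrho(j-j^0)\le2Kn$. Consequently

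$$n/2-1\le j_i\le5Kn,\qquad \nu_{j+k}\le2^{\varrho(k)}\nu_j\quad(k\in\mathbb Z^d). \tag{4}$$

Fix a compact set $Z\subset(R\setminus\{0\})^d$ with $\int_ZG>0$. For $\zeta\in Z$, $b\in B_j$ and $b'\in B_{j+k}$, the rapid decay of $G$ gives

$$v(b')G(b'\zeta/b)\le Cv(b)\,2^{-|k^+|_1-(4K+1)|k^-|_1}.$$

Summing over $k$ with (4), we get $m(\zeta/b)\le Cv(b)\nu_j$. The substitution $\zeta=b\xi$ now shows that $\mathcal I(B_j)\ge c$, with $c$ independent of $n$. By (4), infinitely many of these boxes lie in $\Omega$ if $L=12K$.

For RBF units, write $G$ as a function of $r=|\xi|$. Put $\Gamma(r)=r^dG(r)$ and $\mathfrak m(r)=\int\Gamma(tr)\nu(\mathrm dt)$. Then

$$\mathcal I(\Omega)=c\int_0^\infty\frac1{\mathfrak m(r)}\int_\Omega(tr)^d\,\Gamma(tr)\,\nu(\mathrm dt)\,\frac{\mathrm dr}r. \tag{5}$$

Sets of values of $r$ will be measured by $\mathrm dr/r$. Let

$$\gamma_j=\int_{2^j}^{2^{j+1}}\Gamma\,\frac{\mathrm dr}r,\qquad \nu_j=\nu((2^{-j-1},2^{-j}]),\qquad s_j=\gamma_j+\nu_j.$$

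The $s_j$ are positive and tend to zero. So infinitely many $j\ge0$ satisfy $s_i\le s_j$ for all $i\ge j$. Fix such a $j$.

We claim that $\mathfrak m\ge c_1s_j$ on a subset of $W_j=[2^{j-k},2^{j+k}]$ of measure at least $c_1$, where $k$ and $c_1$ do not depend on $j$. Indeed, the density of $\nu$ is bounded below on $[1/2,2]$, so $\mathfrak m\ge c\gamma_j$ on $[2^j,2^{j+1}]$. Next, choose $r_0$ and $\lambda>1$ such that $\Gamma\ge c$ on $[r_0/\lambda^2,r_0\lambda^2]$. Some interval $[t_0/\lambda,t_0\lambda]$ with $t_0\in(2^{-j-1},2^{-j}]$ has $\nu$-mass at least $c\nu_j$. Hence $\mathfrak m\ge c\nu_j$ on $(r_0/t_0)[1/\lambda,\lambda]$. The claim follows.

For an integer $l\ge k$, let $\mathfrak m'$ be the part of $\mathfrak m$ coming from $t>2^l$ or $t\le2^{-j-l}$. Since $\Gamma(r)\le Cr^d$, the choice of $j$ gives

$$\int_{W_j}\mathfrak m'\,\frac{\mathrm dr}r\le(2k+1)\,\nu(t>2^l)\,s_j+C2^{-ld}s_j.$$

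Fix $l$, independently of $j$, so that the right side is at most $c_1^2s_j/4$. By Chebyshev's inequality, $\mathfrak m'\le\mathfrak m/2$ on a subset of $W_j$ of measure at least $c_1/2$. The remaining values of $t$ satisfy $t\le2^l$ and $tr\ge2^{-l-k}$. With $L=2^l$, each such $W_j$ therefore contributes a fixed positive amount to (5). Infinitely many of them are disjoint. □

### Lemmas for the construction

We now assume:

(C) $\hat g$ does not vanish identically on any coordinate axis.

Fix $0<\alpha<\frac12+\delta$. In *Case I*, $\int g\ne0$, put $w=(1/d,\dots,1/d)$ and $\sigma=\sigma'=0$. In *Case II*, $\int g=0$, Lemma 2.3 provides a vector $w$ with positive entries of sum one, and numbers $0<\sigma<\sigma'$, such that $2\alpha<1+2\sigma$ and $w\cdot\beta\ge\sigma'$ on $\mathcal N$. For RBF units we take all $w_i=1/d$. In both cases choose $s>1$ with

$$\gamma:=2\alpha s<1+2\sigma,\qquad\text{and put}\quad\omega=\gamma-s<2\sigma.$$

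Write $\lambda^wx=(\lambda^{w_i}x_i)_i$ and $[x]=\sum|x_i|^{1/w_i}$. Then $[\lambda^wx]=\lambda[x]$, and the set $\{[x]\le\lambda\}$ has volume $c\lambda$.

Let $\mathcal S_g$ consist of the real Schwartz functions whose moments with indices outside $\mathcal N$ vanish. It contains every $g_{(0,b)}$. By Taylor's formula, for $\varphi\in\mathcal S_g$,

$$\{\lambda^{-\sigma'}\hat\varphi(\lambda^w\xi):0<\lambda\le1\}\ \text{is bounded in }C^\infty\text{ on compact sets}, \tag{6}$$

and the bounds are continuous seminorms of $\varphi$.

By (C), $\hat g$ does not vanish identically on any non-zero coordinate subspace. So for each $\xi\ne0$, and in Case I also for $\xi=0$, some $\hat g(b\xi)$ is non-zero. Choose a finite set $\Phi_0$ of units $g_{(0,b)}$ whose Fourier transforms have no common zero on $\{[\xi]\le2\}$ in Case I, or on $\{1/2\le[\xi]\le2\}$ in Case II.

Let $R=2^N$ be large, and let $D$ be the dilation $x\mapsto R^wx$. Let $\Phi$ be the family of functions

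$$\varphi(x)=2^{-l/2}\phi(2^{-lw}x),\quad\phi\in\Phi_0,\qquad\text{with weights}\quad c_\varphi=2^{-l(1+2\sigma)}.$$

Here $l=0$ in Case I, and $0\le l\le N$ in Case II. Put $F=\sum c_\varphi|\hat\varphi|^2$. By (6), $|\hat\phi|\le C\min(1,[\xi]^{\sigma'})$. Summing over $l$ gives

$$F(\xi)\le C[\xi]^{2\sigma},\qquad\text{with }C\text{ independent of }R. \tag{7}$$

In Case I let $J=\{0,1,2,\dots\}$ and $\Lambda=R$. In Case II let $J=\mathbb Z$ and $\Lambda\in[1/2,1)$, and take $R$ so large that $\min(R,R^{2\sigma})>2^{\gamma+s}$. For $j\in J$ and $0<\varepsilon\le1$ define

$$H_j(x)=\Lambda^j+R^j+[\varepsilon D^jx],\qquad\varphi_{j,a}(x)=R^{j/2}\varphi(D^j(x-a)).$$

Then $H_j\ge1$ and $\Lambda\le H_{j+1}/H_j\le R$.

Let $\mu_0$ be the measure that gives mass $c_\varphi R^jH_j(a)^{-s}\mathrm da$ to the unit $\varphi_{j,a}$. Its total mass is a constant times $\sum_j(\Lambda^j+R^j)^{1-s}$, which is finite. The desired law will be a perturbation of $\mu_0$. Define

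$$m_r(x,\xi)=\sum_{j\in J}H_j(x)^rF(D^{-j}\xi),\qquad\chi=m_\omega/m_{-s}.$$

Let $S_k=\{R^{k-1}\le[\xi]\le2R^k\}$, except that $S_0=\{[\xi]\le2\}$ in Case I. Put $U_i=R^{-2\sigma i}$ for $i\ge0$, and $U_i=R^{(\gamma+s+1)i}$ for $i<0$. On $D^{-k}S_k$ the function $F$ is bounded below by a positive constant. By (6) and rapid decay, $F(D^{k-j}\,\cdot)$ and its gradient are $O(U_{j-k})$ there. Our choices also give a number $\rho<1$ such that

$$\sup_x(H_j/H_k)^r\,U_{j-k}\le\rho^{2|j-k|},\qquad r\in\{-s,\ \omega,\ -\gamma-s\}. \tag{8}$$

Hence, on $S_k$,

$$m_{-s}\asymp H_k^{-s},\qquad m_\omega\asymp H_k^\omega,\qquad\chi\asymp H_k^\gamma. \tag{9}$$

Moreover, $\log\chi(x,D^k\xi)$ has a bounded gradient in $\xi$ on $D^{-k}S_k$. All these bounds are uniform in $k$, $x$ and $\varepsilon$.

The next lemma is the reason for separating the levels by a large ratio $R$. We need its constant to be less than $2$.

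**Lemma 2.7** *One can choose $R$ and $\Lambda$, independently of $\varepsilon$, so that*

$$\int\chi(x,D^j\xi)|\hat\varphi(\xi)|^2\,\mathrm d\xi\le\tfrac54H_j(x)^\gamma\qquad(x\in R^d,\ j\in J,\ \varphi\in\Phi).$$

**Proof** Put $\lambda_i=H_{j+i}(x)/H_j(x)$ and

$$\pi_i(\xi)=\frac{\lambda_i^{-s}F(D^{-i}\xi)}{\sum_k\lambda_k^{-s}F(D^{-k}\xi)},\qquad Z_i=\int\pi_i|\hat\varphi|^2.$$

Then $\sum Z_i=1$, and we must prove that $\sum\lambda_i^\gamma Z_i\le5/4$.

Let $\varphi$ come from $\phi$ and $l$, and substitute $\zeta=2^{lw}\xi$. The denominator of $\pi_i$ is at least $F(\xi)\ge2^{-2\sigma l}|\hat\phi(\zeta)|^2$. By (7),

$$Z_i\le\int\min\big(|\hat\phi(\zeta)|^2,\ C\lambda_i^{-s}R^{-2\sigma i}[\zeta]^{2\sigma}\big)\,\mathrm d\zeta.$$

Choose $\vartheta<1$ with $\gamma<\vartheta(1+2\sigma)$, and use $\min(y,z)\le y^{1-\vartheta}z^\vartheta$. We obtain

$$\lambda_i^\gamma Z_i\le C\lambda_i^{\gamma-s\vartheta}R^{-2\sigma\vartheta i},$$

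with $C$ independent of $R$ and $\Lambda$. For $i\ge1$ we have $\lambda_i=R^i$ in Case I, and $2^{-i}\le\lambda_i\le R^i$ in Case II. Since $\gamma-s\vartheta-2\sigma\vartheta<0$, the sum over $i\ge1$ tends to zero as $R\to\infty$. Fix $R$ so that it is at most $1/8$.

In Case I the sum over $i\le0$ is at most $1$. In Case II, for $i<0$, we have $R^i\le\lambda_i\le\Lambda^i$ and

$$\pi_i|\hat\varphi|^2\le\min\big(|\hat\varphi|^2,\ c_\varphi^{-1}R^{-si}F(D^{-i}\xi)\big).$$

Use the first bound on $\{[\xi]\le R^{i/2}\}$, and the second, with the rapid decay of $F$, elsewhere. This gives $Z_i\le CR^{i/2}$ with $C$ independent of $\Lambda$. Thus the sum over $i\le0$ is at most $1+C\sum_{i<0}(\Lambda^{\gamma i}-1)R^{i/2}$. This is at most $9/8$ when $\Lambda$ is close to $1$. □

From now on $R$ and $\Lambda$ are fixed, and constants never depend on $\varepsilon$. For $h\in\mathcal S$, possibly complex, let $h^{(j)}$ be the Fourier multiplier operator with symbol $h(D^{-j}\xi)$.

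**Lemma 2.8** *Let $B=\max_i 1/w_i$. Then*

$$H_j(x)\le H_j(y)\big(1+\varepsilon|D^j(x-y)|_1\big)^B. \tag{10}$$

*If $V$ and $W$ are fixed real powers of $H_j$, there is a continuous seminorm $C_h$ of $h\in\mathcal S$, independent of $j$, such that*

$$\|Wh^{(j)}u\|\le(\|h\|_\infty+C_h\varepsilon)\|Wu\|,\qquad\|W(h^{(j)}V-Vh^{(j)})u\|\le C_h\varepsilon\|WVu\|.$$

**Proof** For $c\ge1$, the partial derivatives of $z\mapsto(c+[z])^{1/B}$ are bounded by $1$. This gives (10). Thus $|W(x)/W(y)-1|\le C\varepsilon(1+|D^j(x-y)|_1)^C$, and Young's inequality yields

$$\|Wh^{(j)}u-h^{(j)}(Wu)\|\le C_h\varepsilon\|Wu\|.$$

The first estimate follows by Plancherel's theorem. For the second, apply the last inequality to the pairs $(W,Vu)$ and $(WV,u)$, and subtract. □

Given $\eta>0$, choose a smooth real partition $\sum_\kappa\psi_\kappa^2=1$ of $R^d$, with the origin omitted in Case II, as follows. Each index $\kappa$ has a level $k\in J$, and each level has a bounded number of indices. The rescaled functions $\psi_\kappa(D^k\,\cdot)$ belong to one finite set. Each is supported inside a ball of radius at most $\eta$ contained in $D^{-k}S_k$, whose center we call $D^{-k}\xi_\kappa$. Such a partition is obtained by dilating finitely many bump functions and normalizing.

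Let $\Psi_\kappa$ be the multiplier operator with symbol $\psi_\kappa$. Put $u_\kappa=\Psi_\kappa u$, $\chi_\kappa(x)=\chi(x,\xi_\kappa)$, and

$$N_r(u)^2=\sum_\kappa\|H_k^{r/2}u_\kappa\|^2,\qquad X(u,u')=\operatorname{Re}\sum_\kappa\int\chi_\kappa u_\kappa\overline{u'_\kappa}\,\mathrm dx,\qquad X(u)=X(u,u).$$

Then $N_0(u)=\|u\|$, $N_r$ increases with $r$, and $X(u)\asymp N_\gamma(u)^2$. The form $X$ will play the role that $\langle M^{-q}u,u\rangle$ plays in [7].

Finally, put $A_j^\varphi u(a)=R^{j/2}\langle u,\varphi_{j,a}\rangle$. This is the multiplier operator with symbol $\overline{\hat\varphi(D^{-j}\xi)}$.

**Lemma 2.9** *Below, $C_\varphi$ is a continuous seminorm of $\varphi$, which may depend on $\eta$.*

*(i) For $\varphi\in\mathcal S_g$ and $r$ as in (8),*

$$\|H_j^{r/2}A_j^\varphi\Psi_\kappa y\|\le C_\varphi\rho^{|j-k|}\|H_k^{r/2}y\|. \tag{11}$$

*Consequently, for $u\in\mathcal S$ and $r=-s,\omega$,*

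$$\sum_j\|H_j^{r/2}A_j^\varphi u\|^2\le C_\varphi^2N_r(u)^2,\qquad\sum_j\int R^jH_j(a)^{-\gamma-s}X(u,\varphi_{j,a})^2\,\mathrm da\le C_\varphi^2N_\omega(u)^2. \tag{12}$$

*(ii) For $\varphi\in\mathcal S$ and $0\le r\le\gamma+s$, we have $N_r(\varphi_{j,a})^2\le C_\varphi^2H_j(a)^r$.*

*(iii) If $\eta$ is small, and then $\varepsilon$ is small, $X(\varphi_{j,a})\le\frac32H_j(a)^\gamma$ for all $\varphi\in\Phi$, $j$ and $a$.*

**Proof** (i) We have $A_j^\varphi\Psi_\kappa=h^{(k)}$ with $h(\xi)=\overline{\hat\varphi(D^{k-j}\xi)}\,\psi_\kappa(D^k\xi)$. By (6) and rapid decay, each seminorm of $h$ is at most $C_\varphi U_{j-k}^{1/2}$. Lemma 2.8 and (8) give (11). To get (12), use

$$u=\sum_\kappa\Psi_\kappa u_\kappa,\qquad R^{j/2}X(u,\varphi_{j,a})=\operatorname{Re}\sum_\kappa A_j^\varphi\Psi_\kappa(\chi_\kappa u_\kappa)(a),$$

together with (9), (11) and Young's inequality for sequences.

(ii) Let $h_\kappa$ have Fourier transform $\psi_\kappa(D^k\xi)\hat\varphi(D^{k-j}\xi)$. For non-negative weights $V_\kappa$,

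$$\sum_\kappa\int V_\kappa|(\varphi_{j,a})_\kappa|^2=\sum_\kappa R^{k-j}\int V_\kappa(a+D^{-k}y)|h_\kappa(y)|^2\,\mathrm dy. \tag{13}$$

The seminorms of $h_\kappa$ are bounded for $k\le j$, and decay faster than any exponential in $k-j$ for $k>j$. Take $V_\kappa=H_k^r$ and use (10). The ratio $H_k/H_j$ is at most $\Lambda^{k-j}$ for $k\le j$, and at most $R^{k-j}$ for $k>j$. Since $R\Lambda^r>1$, the series converges and gives (ii).

(iii) Take $V_\kappa=\chi_\kappa$ in (13). As $\varepsilon\to0$, the ratio $\chi_\kappa(a+D^{-k}y)/\chi_\kappa(a)$ tends to $1$, uniformly in $\kappa$, $a$ and bounded $y$. Indeed, (10) controls each term of the series for $m_\omega$ and $m_{-s}$, and (8) controls their tails. The bounds in (ii) justify dominated convergence. Hence, uniformly in $j$ and $a$,

$$X(\varphi_{j,a})=\sum_\kappa\chi_\kappa(a)\int\psi_\kappa(D^j\xi)^2|\hat\varphi(\xi)|^2\,\mathrm d\xi+o(1)H_j(a)^\gamma.$$

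On the support of $\psi_\kappa$ we have $\chi_\kappa(a)\le(1+C\eta)\chi(a,\xi)$, with $C$ independent of $\eta$. Now apply Lemma 2.7. □

For a finite measure $\mu'$ on the parameter space, define

$$\mathcal E_{\mu'}(u)=\int\langle u,g_\theta\rangle^2\,\mathrm d\mu',\qquad\mathcal D_{\mu'}(u)=\int\big(\langle u,g_\theta\rangle^2X(g_\theta)-2\langle u,g_\theta\rangle X(u,g_\theta)\big)\,\mathrm d\mu'.$$

The integrand in $\mathcal D_{\mu'}$ is $X(u-P_\theta u)-X(u)$. The next proof freezes coefficients, as in the usual proof of Gårding's inequality.

**Lemma 2.10** *One can choose $\eta$ and $\varepsilon$ so that, for all $u\in\mathcal S$,*

$$\mathcal E_{\mu_0}(u)\ge cN_{-s}(u)^2,\qquad\mathcal D_{\mu_0}(u)\le-cN_\omega(u)^2. \tag{14}$$

**Proof** We have $u_\kappa=\sum_\varphi c_\varphi h_\varphi^{(k)}A_k^\varphi u$, where $h_\varphi=\psi_\kappa(D^k\,\cdot)\hat\varphi/F$ is smooth and compactly supported. Lemma 2.8 gives the first inequality.

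For the second, let $(r,V_\kappa)$ be either $(-s,\chi_\kappa)$ or $(\omega,1)$. In both cases $V_\kappa\le CH_k^{\omega-r}$ and $V_\kappa m_r(x,\xi_\kappa)=m_\omega(x,\xi_\kappa)$. Put

$$Y_r=\operatorname{Re}\sum_{\varphi,j,\kappa}c_\varphi\big\langle\Psi_\kappa(A_j^\varphi)^*H_j^rA_j^\varphi u,\ V_\kappa u_\kappa\big\rangle,\qquad Y=\sum_\kappa\int m_\omega(x,\xi_\kappa)|u_\kappa|^2\,\mathrm dx.$$

By Lemma 2.9(iii), $\mathcal D_{\mu_0}(u)\le\frac32Y_\omega-2Y_{-s}$. By (9), $Y\ge cN_\omega(u)^2$, with $c$ independent of $\eta$. It is therefore enough to show, for every integer $n\ge1$, that

$$|Y_r-Y|\le(C\eta+C_\eta\rho^n+C_{\eta,n}\varepsilon)N_\omega(u)^2, \tag{15}$$

with $C$ independent of $\eta$ and $n$. We then choose $\eta$, $n$ and $\varepsilon$ in this order.

Let $x_j=\sum_\varphi\|H_j^{\omega/2}A_j^\varphi u\|$ and $y_\kappa=\|H_k^{\omega/2}u_\kappa\|$. Then $\sum y_\kappa^2=N_\omega(u)^2$, and $\sum x_j^2\le C_\eta N_\omega(u)^2$ by (12). We prove (15) in four steps.

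*Distant levels.* The exponent $2r-\omega$ is one of those in (8). By (11), a term of $Y_r$ is at most

$$Cx_j\|H_j^{r-\omega/2}A_j^\varphi\Psi_\kappa(V_\kappa u_\kappa)\|\le C_\eta\rho^{|j-k|}x_jy_\kappa$$

in absolute value. The terms with $|j-k|>n$ thus total at most $C_\eta\rho^nN_\omega(u)^2$.

*Commutation.* For $|j-k|\le n$, the operator $\Psi_\kappa(A_j^\varphi)^*$ is $h^{(j)}$ with $h$ in a finite set. Move $H_j^r$ to its left. By Lemma 2.8 with $V=H_j^r$ and $W=H_j^{\omega/2-r}$, this costs at most $C_{\eta,n}\varepsilon x_jy_\kappa$. After summation over $\varphi$, the term becomes $\langle H_j^rF^{(j)}u_\kappa,V_\kappa u_\kappa\rangle$.

*Freezing.* Replace $F^{(j)}$ by the number $F(D^{-j}\xi_\kappa)$. On $u_\kappa$, the difference acts as $h^{(k)}$, where $h$ is the difference of the rescaled symbols times a cutoff in the ball belonging to $\kappa$. The gradient bound for $F$ gives $\|h\|_\infty\le C\eta U_{j-k}$. By Lemma 2.8, the cost is at most

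$$C\sup_x(H_j/H_k)^r\,(C\eta U_{j-k}+C_{\eta,n}\varepsilon)\,y_\kappa^2.$$

By (8), these costs total at most $(C\eta+C_{\eta,n}\varepsilon)N_\omega(u)^2$.

*Completing the sum.* Add the frozen terms with $|j-k|>n$. By (8), they total at most $C\rho^nN_\omega(u)^2$. The resulting sum is $Y$, and (15) follows. □

## 3. Main results and proof

**Theorem 3.1** *Let $g\in\mathcal S$ have finite Newton distance $\delta$. For RBF or TDI units, every regular law $\mu$, and every non-zero $f\in L^2(R^d)$, the errors (2) satisfy*

$$\sum_{n=1}^\infty n^{2\delta}E\|e_n\|^2=\infty.$$

**Proof** If the series converged, then $f\in\mathcal U$. Lemmas 2.5 and 2.6 would contradict each other. □

**Theorem 3.2** *Let $g\in\mathcal S$ satisfy (C), and let $0<\alpha<\frac12+\delta$, where $\delta$ may be infinite. For RBF or TDI units there is a regular law $\mu$ such that, for every $f\in\mathcal S$,*

$$E\|e_n\|^2=O(n^{-2\alpha}).$$

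*For this law and these targets, $\|e_n\|=O(n^{-\alpha'})$ with probability one for each $\alpha'<\alpha$.*

**Proof** Fix all parameters as in Lemma 2.10. We first give $\mu_0$ a density. For $b\in\mathcal B$ near $(1,\dots,1)$, form $\mu_0^b$ by replacing each $\varphi\in\Phi$ with $\varphi^b=v(b)^{-1/2}\varphi(\cdot/b)$, keeping the masses. As $b\to(1,\dots,1)$, $\varphi^b\to\varphi$ in $\mathcal S_g$.

The expressions $\mathcal E$ and $\mathcal D$ are sums of terms multilinear in $\varphi$. By (12), Lemma 2.9(ii) and the Cauchy–Schwarz inequality, the replacement changes them by $o(1)N_{-s}(u)^2$ and $o(1)N_\omega(u)^2$, respectively, uniformly in $u$. So (14) holds for $\mu_0^b$ with a fixed smaller constant. It also holds for the average $\mu_1$ of these measures against a continuous bump function in $b$ with small support.

Next we make the density positive. By Lemma 2.9(ii), $N_{\gamma+s}$ is bounded by a Schwartz seminorm. We can therefore choose a finite measure $\mu_2$ with a positive continuous density $p_1(a)p_2(b)$, where $p_1$ is bounded and $\int N_{\gamma+s}(g_\theta)^4\,\mathrm d\mu_2<\infty$. The Cauchy–Schwarz inequality gives

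$$|\langle u,g_\theta\rangle|+|X(u,g_\theta)|\le CN_\omega(u)N_{\gamma+s}(g_\theta),\qquad X(g_\theta)\le CN_{\gamma+s}(g_\theta)^2.$$

Thus $|\mathcal D_{\mu_2}(u)|\le CN_\omega(u)^2$. Let $\mu$ be the normalization of $\mu_1+\lambda\mu_2$, with $\lambda>0$ small. Then (14) holds for $\mu$.

We check that $\mu$ is regular, with $Q$ the unit ball. The density of $\mu_1$ is a locally finite sum of terms $p_{j,\varphi}(b)H_j(a)^{-s}$, with $p_{j,\varphi}\ge0$ continuous. We have $H_j(a)\ge H_j(0)$ everywhere, and $H_j(a)\le CH_j(0)$ on $Q$. So (A) holds for $\mu_1$, and it also holds for $\mu_2$. For $j\ge0$, the units of level $j$ with center in $Q$ have mass comparable to $R^{j(1-s)}$ and widths $|b_i|\asymp R^{-jw_i}$. This gives (B).

Now let $f\in\mathcal S$, so that every $e_n\in\mathcal S$. By (14), $EX(e_n)$ is non-increasing. Hence $EN_\gamma(e_n)^2\le CN_\gamma(f)^2<\infty$. With $y_n=E\|e_n\|^2$, we also have

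$$y_n-y_{n+1}=E\,\mathcal E_\mu(e_n)\ge c\,EN_{-s}(e_n)^2.$$

Hölder's inequality yields

$$y_n\le\big(EN_{-s}(e_n)^2\big)^{\gamma/(\gamma+s)}\big(EN_\gamma(e_n)^2\big)^{s/(\gamma+s)}\le C_f(y_n-y_{n+1})^{\gamma/(\gamma+s)}.$$

As $\gamma=2\alpha s$, this says that $y_{n+1}\le y_n-c_fy_n^{1+1/(2\alpha)}$. It follows that $y_n=O(n^{-2\alpha})$. The last assertion follows from Markov's inequality and the Borel–Cantelli lemma along $n=2^k$, since $\|e_n\|$ is non-increasing. □

**Corollary 3.3** *Let $g\in\mathcal S$ satisfy (C). The supremum of the exponents $\alpha$ for which $(E\|e_n\|^2)^{1/2}=O(n^{-\alpha})$, over all regular laws and all non-zero targets, is $\frac12+\delta$. In particular:*

*(i) it is $\frac12$ if and only if $\int g\ne0$;*

*(ii) if $g$ is radial and its first non-zero moment has degree $m$, it is $\frac12+\frac md$ for both RBF and TDI units;*

*(iii) it is infinite if and only if all moments of $g$ vanish.*

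**Proof** Combine Theorems 3.1 and 3.2 with Lemma 2.3. □

**Remark 3.4** For TDI units the exponent depends on more than the number of vanishing moments. Let $d=2$, and let $\hat g$ be a multiple of $(\xi_1^2+\xi_2^4)e^{-\pi|\xi|^2}$. Then $\mathcal N_0=\{(2,0),(0,4)\}$, so $\delta=4/3$ and the exponent is $11/6$. Rotating $g$ through $45^\circ$ gives $\delta=1$ and lowers the exponent to $3/2$.

**Remark 3.5** Theorem 3.1 concerns the mean square error and regular laws. We do not claim it for individual sample paths or for arbitrary densities. Condition (C) is needed only for the construction, and we do not determine the best exponent when it fails.

## 4. Conclusion

For Schwartz activation functions satisfying (C) and regular sampling laws, incremental RBF and TDI networks saturate at the root mean square exponent $\frac12+\delta$. No choice of regular law or of non-zero target gives a larger exponent. Every smaller exponent is reached, for all Schwartz targets at once, by a law that puts nearly all of its mass on widely separated groups of scales. The moments of the activation function, which play no part in the density statement of [5], thus determine how far that statement can be improved quantitatively.
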